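# A Short Proof of Stability in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

Kaňková proved in 1978 that the optimal value of a two-stage stochastic program is continuous when the distribution function of the random parameters converges in the Lévy metric. Her assumptions are a compact set of first-stage decisions, a bounded uniformly continuous objective, and non-empty second-stage feasible sets that are uniformly continuous in the Hausdorff distance.

We give a short self-contained proof of this theorem. After a small translation of the approximating distributions, their distribution functions converge at every point. Any grid of cubes can then be used, and one inequality finishes the proof. No theorem on weak convergence is needed.

## 1. INTRODUCTION

The distribution of the random parameters of an optimization problem usually has to be estimated or discretized. This is justified only if a small error in the distribution causes a small error in the optimal value.

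Bereanu [1] studied stability for stochastic linear programs, and Kaňková [5] treated nonlinear ones. Her main result, Theorem 3 of [5], concerns the optimal value $I(G)$ of a two-stage problem with distribution function $G$. Under the assumptions listed above, $I(G_N)\to I(G)$ whenever $G_N\to G$ in the Lévy metric. For the decisive passage to the limit she refers to her earlier paper [4]. Stability under weak convergence was later studied by Kall [3] and by Robinson and Wets [7]; see Römisch [8] for a survey.

The usual route to this theorem, written out in full, has four steps.

1. The second-stage optimal value is shown to be continuous.
2. Lévy convergence is converted into convergence at the continuity points of $G$.
3. This is converted into weak convergence. One either truncates to a large rectangle and subdivides it along hyperplanes of probability zero [11, Lemma 2.2], or uses Skorokhod's representation [10].
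4. The convergence of the expectations is made uniform in the first-stage decision, by a compactness argument or by the theorem of Ranga Rao [6].

We keep the first step and replace the other three by a translation and one inequality. If $h_N\to0$ slightly exceeds the Lévy distance, then $G_N(\mathbf z+(h_N,\dots,h_N))\to G(\mathbf z)$ at *every* point $\mathbf z$. So the proof needs no continuity points, null boundaries, truncation, finite nets or subsequences. Its only limit theorem is dominated convergence.

The closest earlier argument is that of Ranga Rao [6], and our Lemma 3 is his theorem in Euclidean space. Comparing integrals on the cells of a countable partition is his method, and the summation over the cells is Scheffé's [9]. That method requires a specially constructed partition with null boundaries, and weak convergence to control the probabilities of its cells. The simplification here is that the cells are ordinary cubes, whose probabilities are controlled directly by the definition of the metric. We know of no earlier use of the translation for this purpose.

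Section 2 contains three lemmas. Sections 3, 4 and 5 derive Theorems 1, 2 and 3 of [5], with the same numbering. The proof of the main theorem consists of Sections 2 and 5 alone. We end with a note on discrete approximations.

## 2. THREE AUXILIARY LEMMAS

We write $E_n$ for $n$-dimensional Euclidean space and $|\cdot|$ for the maximum norm; the choice of norm affects none of the statements. Inequalities between vectors are coordinatewise. For a number $h$ we put $\mathbf h=(h,\dots,h)$.

**Definition 1.** The Hausdorff distance of non-empty sets $A,B\subset E_n$ is

$$\Delta(A,B)=\max\Big[\sup_{\mathbf a\in A}\inf_{\mathbf b\in B}|\mathbf a-\mathbf b|,\ \sup_{\mathbf b\in B}\inf_{\mathbf a\in A}|\mathbf a-\mathbf b|\Big].$$

A mapping with non-empty sets as values is called uniformly continuous if it is so with respect to $\Delta$.

The first lemma is a uniform form of Berge's maximum theorem [2]. It is also Lemma 1 of [5], and its proof is the standard one.

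**Lemma 1.** Let $X\subset E_n$, $Y\subset E_k$, and let $H$ be a uniformly continuous function on $X\times Y$. Let $X(\mathbf y)$, $\mathbf y\in Y$, be a uniformly continuous mapping into the non-empty subsets of $X$. If

$$\varphi(\mathbf y)=\sup\{H(\mathbf x,\mathbf y)\mid \mathbf x\in X(\mathbf y)\}$$

is finite on $Y$, then it is uniformly continuous.

Proof. Given $\varepsilon>0$, take $\eta>0$ such that $H$ differs by at most $\varepsilon$ at points less than $\eta$ apart. Take $\delta\in(0,\eta)$ such that $|\mathbf y-\mathbf y'|<\delta$ implies $\Delta(X(\mathbf y),X(\mathbf y'))<\eta$. For such $\mathbf y,\mathbf y'$, every $\mathbf x\in X(\mathbf y)$ is less than $\eta$ away from some $\mathbf x'\in X(\mathbf y')$, so

$$H(\mathbf x,\mathbf y)\le H(\mathbf x',\mathbf y')+\varepsilon\le\varphi(\mathbf y')+\varepsilon .$$

Hence $\varphi(\mathbf y)\le\varphi(\mathbf y')+\varepsilon$, and $\mathbf y,\mathbf y'$ may be interchanged. □

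Let $\xi,\xi_1,\xi_2,\dots$ be $s$-dimensional random vectors on a probability space $(\Omega,\mathscr S,P)$. Their distribution functions are $G(\mathbf z)=P\{\xi\le\mathbf z\}$ and $G_N(\mathbf z)=P\{\xi_N\le\mathbf z\}$.

**Definition 2.** The Lévy distance $d_s(G,G_N)$ is the infimum of the numbers $h>0$ for which

$$G(\mathbf z-\mathbf h)-h\le G_N(\mathbf z)\le G(\mathbf z+\mathbf h)+h\quad\text{for all }\mathbf z\in E_s.\tag{1}$$

By monotonicity, (1) holds for every $h>d_s(G,G_N)$. We use two conditions:

(i) $Z\subset E_s$ is a set with $P\{\xi\in Z\}=P\{\xi_N\in Z\}=1$ for all $N$,

(ii) $d_s(G,G_N)\to0$.

Under (i) we may redefine the vectors on a null set so that all their values lie in $Z$. For a bounded continuous function $f$ on $Z$, $f(\xi)$ is then a random variable, and $\int f\,\mathrm dG$ means $\mathsf Ef(\xi)$.

**Lemma 2.** Assume (ii) and put $h_N=d_s(G,G_N)+1/N$. Then

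$$P\{\xi_N-\mathbf h_N\in C\}\to P\{\xi\in C\}$$

for every cube $C=(\mathbf a,\mathbf b]=\prod_i(a_i,b_i]$.

Proof. Inequality (1) at the point $\mathbf z+\mathbf h_N$ reads

$$G(\mathbf z)-h_N\le P\{\xi_N-\mathbf h_N\le\mathbf z\}\le G(\mathbf z+2\mathbf h_N)+h_N .$$

Since $G$ is right-continuous, both bounds tend to $G(\mathbf z)$ for every $\mathbf z$. The probability of $C$ is an alternating sum of the values of the distribution function at the $2^s$ vertices of $C$. □

**Lemma 3.** Assume (i) and (ii). Let $\Phi$ be a non-empty uniformly bounded family of functions on $Z$, equicontinuous at each point of $Z$. Then

$$\sup_{f\in\Phi}|\mathsf Ef(\xi_N)-\mathsf Ef(\xi)|\to0 .$$

Proof. After adding a constant, we may assume $0\le f\le M$ for all $f\in\Phi$. Fix $\delta>0$ and divide $E_s$ into a grid of cubes $C=(\mathbf a,\mathbf a+\boldsymbol\delta]$. Put

$$C^*=Z\cap(\mathbf a,\mathbf a+2\boldsymbol\delta],\qquad p_C=P\{\xi\in C\},\qquad p_C^N=P\{\xi_N-\mathbf h_N\in C\}.$$

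Let $N$ be so large that $h_N\le\delta$. Then $\xi\in C$ implies $\xi\in C^*$, and $\xi_N-\mathbf h_N\in C$ implies $\xi_N\in C^*$. In particular, cubes with empty $C^*$ may be omitted. Let

$$\varepsilon_C=\sup\{|f(\mathbf z)-f(\mathbf z')|\mid f\in\Phi,\ \mathbf z,\mathbf z'\in C^*\}.$$

Take $f\in\Phi$, and let $m_C\in[0,M]$ be its infimum on $C^*$. Then

$$\begin{aligned}\mathsf Ef(\xi)-\mathsf Ef(\xi_N)&\le\sum_Cp_C(m_C+\varepsilon_C)-\sum_Cp_C^Nm_C\\&\le\sum_Cp_C\,\varepsilon_C+M\sum_C(p_C-p_C^N)^+ .\end{aligned}\tag{2}$$

The same argument applies to $M-f$. So the last line bounds $|\mathsf Ef(\xi)-\mathsf Ef(\xi_N)|$, and it does not depend on $f$.

The terms $(p_C-p_C^N)^+$ tend to zero by Lemma 2 and are dominated by $p_C$. Hence their sum tends to zero as $N\to\infty$.

The remaining sum $\sum_Cp_C\varepsilon_C$ does not depend on $N$ and tends to zero with $\delta$. For a uniformly equicontinuous family, which is all that the main theorem needs, this is immediate from $\sup_C\varepsilon_C\to0$. In general the sum equals $\mathsf E\varepsilon_{C(\xi)}$, where $C(\mathbf z)$ is the cube containing $\mathbf z$. We have $\varepsilon_{C(\mathbf z)}\le M$, and $\varepsilon_{C(\mathbf z)}\to0$ at each $\mathbf z\in Z$ by equicontinuity, so dominated convergence applies. □

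**Remark 1.** Remarks 2 and 3 of [5] allow (ii) to be replaced by uniform convergence of $G_N$, or by convergence at the continuity points of $G$. Lemma 3, and therefore Theorems 2 and 3 below, hold in both cases.

The first case is contained in the second. In the second, take $h_N=0$ and place the grid in the classical way. Choose $\tau$ so that no number $\tau+j\delta$, with $j$ an integer, is an atom of a coordinate of $\xi$. This excludes only countably many $\tau$. Use the grid whose vertices have these numbers as coordinates. If $G^{(i)}$ are the marginals of $G$, then

$$|G(\mathbf z)-G(\mathbf a)|\le\sum_i|G^{(i)}(z_i)-G^{(i)}(a_i)|,$$

so every vertex $\mathbf a$ is a continuity point of $G$. Thus $p_C^N\to p_C$, and the proof of Lemma 3 is unchanged.

**Remark 2.** If distribution functions are defined to be left-continuous, use $\xi_N+\mathbf h_N$, the cubes $C=[\mathbf a-\boldsymbol\delta,\mathbf a)$, and $C^*=Z\cap[\mathbf a-2\boldsymbol\delta,\mathbf a)$.

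## 3. STABILITY UNDER CONVERGENCE OF RANDOM VECTORS

From now on $X\subset E_n$ is a non-empty set. Suppose first that the decision is taken after $\xi$ has been observed. We assume that

(iii) $g$ is uniformly continuous on $X\times Z$, $X(\mathbf z)$ is a uniformly continuous mapping of $Z$ into the non-empty subsets of $X$, and $\varphi(\mathbf z)=\sup\{g(\mathbf x,\mathbf z)\mid\mathbf x\in X(\mathbf z)\}$ is finite on $Z$.

**Theorem 1.** Assume (i) and (iii). If $\xi_N\to\xi$ in probability, or almost surely, then $\varphi(\xi_N)\to\varphi(\xi)$ in the same sense.

Proof. By Lemma 1, for each $\varepsilon>0$ there is $\delta>0$ such that

$$\{|\varphi(\xi_N)-\varphi(\xi)|>\varepsilon\}\subset\{|\xi_N-\xi|\ge\delta\}\quad\text{for all }N.$$

Both assertions follow. □

## 4. STABILITY UNDER CONVERGENCE OF DISTRIBUTION FUNCTIONS

If the decision precedes the observation, one maximizes $J(\mathbf x)=\mathsf Eg(\mathbf x,\xi)$, or its approximation $J_N(\mathbf x)=\mathsf Eg(\mathbf x,\xi_N)$, over $X$. Here we assume that

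(iv) $X$ is compact and $g$ is bounded and continuous on $X\times Z$.

**Theorem 2.** Assume (i), (ii) and (iv). Then $\max_XJ_N\to\max_XJ$. If moreover $X$ is convex and $g(\cdot,\mathbf z)$ is strictly concave for each $\mathbf z\in Z$, then the maximizers of $J_N$ on $X$ converge to the maximizer of $J$ on $X$.

Proof. The functions $J,J_N$ are continuous by dominated convergence, so their maxima exist. Since $X$ is compact and $g$ is continuous, the family $\{g(\mathbf x,\cdot)\mid\mathbf x\in X\}$ is equicontinuous at each point of $Z$. By Lemma 3, $r_N=\sup_X|J_N-J|\to0$, and the two maxima differ by at most $r_N$.

If $\mathbf x_N$ maximizes $J_N$, then $J(\mathbf x_N)\ge\max_XJ-2r_N$. Thus every limit point of $(\mathbf x_N)$ maximizes $J$. Under the additional assumption $J$ is strictly concave and has only one maximizer. As $X$ is compact, $\mathbf x_N$ converges to it. □

## 5. STABILITY OF TWO-STAGE PROBLEMS

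A decision $\mathbf u\in U$ is now taken before the observation, and a decision $\mathbf x\in X(\mathbf u,\xi)$ after it. Put

$$\varphi(\mathbf u,\mathbf z)=\sup\{F(\mathbf u,\mathbf x,\mathbf z)\mid\mathbf x\in X(\mathbf u,\mathbf z)\},\qquad I(G)=\sup_{\mathbf u\in U}\int\varphi(\mathbf u,\mathbf z)\,\mathrm dG(\mathbf z).$$

The assumptions are the following:

(v) $U\subset E_r$ is non-empty and compact,

(vi) $F$ is uniformly continuous on $U\times X\times Z$,

(vii) $X(\mathbf u,\mathbf z)$ is a uniformly continuous mapping of $U\times Z$ into the non-empty subsets of $X$,

(viii) $F$ is bounded, or both $X$ and $Z$ are compact.

**Theorem 3.** Assume (i), (ii) and (v)–(viii). Then the suprema over $U$ defining $I(G)$ and $I(G_N)$ are attained, and

$$\lim_{N\to\infty}I(G_N)=I(G).$$

Proof. In either case of (viii), $F$ is bounded, and hence so is $\varphi$. By Lemma 1, $\varphi$ is uniformly continuous on $U\times Z$. Lemma 3 therefore applies to the uniformly equicontinuous family $\{\varphi(\mathbf u,\cdot)\mid\mathbf u\in U\}$ and gives

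$$|I(G_N)-I(G)|\le\sup_{\mathbf u\in U}|\mathsf E\varphi(\mathbf u,\xi_N)-\mathsf E\varphi(\mathbf u,\xi)|\to0 .$$

The expectations are continuous functions of $\mathbf u$ on the compact set $U$, so they attain their suprema. □

**Remark 3.** In [5] it is also assumed that $P$ is complete and that the sets $X(\mathbf u,\mathbf z)$ are closed. Neither assumption was used here. When $F$ is bounded, compactness of $U$ is needed only for the attainment of the suprema.

## 6. APPROXIMATION BY STEP DISTRIBUTION FUNCTIONS

Inequality (2) holds also with $h_N=0$, and then it does not require (ii). It thus gives an error bound for the discrete approximations considered at the end of [5].

Assume (i) and (v)–(viii), and put $M=\sup F-\inf F$. Given $\varepsilon>0$, choose $\delta>0$ so that $|\varphi(\mathbf u,\mathbf z)-\varphi(\mathbf u,\mathbf z')|\le\varepsilon$ for all $\mathbf u$ whenever $|\mathbf z-\mathbf z'|\le2\delta$. Let $G'$ be a step distribution function with jumps in $Z$, and let $p'_C$ be the mass it gives to the cube $C$ of a grid with side $\delta$. Then

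$$|I(G')-I(G)|\le\varepsilon+M\sum_C(p_C-p'_C)^+ .\tag{3}$$

For example, let $G'$ be the empirical distribution function of $N$ independent copies of $\xi$. By the strong law of large numbers, $p'_C\to p_C$ almost surely for each of the countably many cubes. Applying (3) with $\varepsilon=1,\frac12,\frac13,\dots$ shows that the empirical optimal values converge to $I(G)$ almost surely, as noted in [5].
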